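# The Minimax Variance-Dependent Regret of Latent MDPs with History-Independent Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

For Latent Markov Decision Processes (LMDPs) with context in hindsight, Zhou, Wang and Du proved a regret bound with leading term $\tilde O(\sqrt{\mathsf{Var}^\star M\Gamma SAK})$ against any policy class. Their lower bound needs a comparator that remembers the history. We determine how far the upper bound can be improved for history-independent policies. The answer involves a second variance $\mathsf{Var}^\circ$, in which the maximum over policies is taken separately in each context. Over LMDPs with $\mathsf{Var}^\star\le\mathcal V$ and $\mathsf{Var}^\circ\le\mathcal U$, where $\mathcal V\le\mathcal U$, the minimax regret for large $K$ is

$$\tilde\Theta\Big(\sqrt{SAK\cdot\min\{\mathcal VM\Gamma,\ \mathcal UD\}}\Big).$$

Here $D=S$ for stationary policies and $D=SH$ for time-dependent ones. Thus the number of contexts $M$ can be removed from the leading term, but only by giving up the dependence on $\mathsf{Var}^\star$. For time-dependent policies, one must also give up horizon-freeness. The lower bound makes a single policy without memory solve many independent bandit problems. The upper bound is attained by one algorithm that knows neither variance.

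## 1 Introduction

An LMDP consists of $M$ MDPs on the same $S$ states and $A$ actions. In each of $K$ episodes, one of them is drawn at random, and the agent acts in it for $H$ steps without being told which one it is. With *context in hindsight*, the identity of the MDP is disclosed when the episode ends.

Zhou, Wang and Du (2023) obtained the regret bound

$$\tilde O\big(\sqrt{\mathsf{Var}^\star M\Gamma SAK}+MS^2A\big).\tag{1}$$

Here $\Gamma$ bounds the support size of each transition, and $\mathsf{Var}^\star$ is the largest variance of a policy's total reward. They also proved a lower bound $\Omega(\sqrt{\mathsf{Var}^\star MSAK})$ for the class of all policies.

General policies need exponential storage. For this reason they state (1) for an arbitrary class $\Pi$, and suggest the history-independent policies as an example. Their lower bound does not cover that class. Its instances announce the context through an initial sequence of states, which a history-independent policy forgets. This leaves three questions for such policies:

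① Must the leading term grow with $M$?

② Can a bound without this growth still scale with $\mathsf{Var}^\star$?

③ Can such a bound still be horizon-free?

We answer all three by finding the minimax leading term, up to logarithms, in every parameter.

### 1.1 Main contributions and technical novelties

- **A second variance.** The quantity $\mathsf{Var}^\circ$ averages, over contexts, the largest variance attainable in each context. It governs the regret when $M$ is large.

- **An improved upper bound.** For every finite class $\Pi$, we obtain regret
$$\tilde O\Big(\sqrt{SAK\min\{\mathsf{Var}^\star M\Gamma,\ \mathsf{Var}^\circ\ln|\Pi|\}}+M\Gamma SA\Big).$$
The bonuses behind (1) add up the errors of the $M$ contexts. We construct estimates whose errors are independent and nearly centered, so that their squares add up instead.

- **A matching lower bound.** For history-independent policies, this minimum cannot be improved for any combination of the two variances. The hard instances divide the policy's table of actions among many tasks. Tasks share states through a routing network, and are separated in time by a calling mechanism. A hidden key makes $\mathsf{Var}^\star$ small without making learning easier. We also show that an additive term of order $MSA$ is necessary.

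## 2 Related Works

**LMDPs.** Kwon et al. (2021) gave the first regret bound with context in hindsight. Bound (1) is the best one we know of, and we know of no earlier lower bound for history-independent policies that grows with $M$. Planning over these policies is NP-hard (Littman, 1994; Steimle et al., 2021). Our results are statistical.

**Hindsight observability.** Lee et al. (2023) study POMDPs whose latent states are revealed in hindsight. Their lower bound asks the agent to guess a hidden sign from a slightly biased observation, and we reuse this idea. Their stated upper bound would give the leading term $\tilde O(\mathrm{poly}(H)\sqrt{MS(S+A)K})$ for LMDPs. This is incompatible with our Theorem 3 when $M=2$, $\Gamma=A=S$ and $H$ is polylogarithmic. We have not traced the discrepancy, and we use none of their results.

**Evaluating many policies.** Regret of order $\sqrt{AK\ln|\Pi|}$ is classical for contextual bandits (Auer et al., 2002; Dudík et al., 2011). Wang et al. (2020) evaluate many policies in one MDP by replaying stored transitions, and our estimator builds on their method. See also Dann et al. (2023) and Chen et al. (2025). Our Hellinger arguments are versions of those of Foster et al. (2021), which Wang et al. (2024) applied to horizon-free second-order bounds.

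**Lower bound techniques.** Placing independent bandit problems in different contexts is standard (Agarwal et al., 2012). So is the analysis of random paths in butterfly-type networks (Leighton, 1992). Moment matching for the $\ell_1$ norm goes back to Lepski et al. (1999) and Cai and Low (2011). We prove the elementary version that we need.

## 3 Problem Setup

**Notations.** We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. Total variation distance is $\mathsf{TV}$. Squared Hellinger distance is $h^2(p,q)=\frac12\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$. Put
$$\iota=\lceil C\ln(2MSAHK/\delta)\rceil,\qquad \lambda=\lceil\log_2(MSA)\rceil,$$
where $\delta$ is the failure probability. The notation $\tilde O$ hides a fixed power of $\iota$, and $\tilde\Omega$ hides a fixed power of $\lambda$.

### 3.1 Latent Markov Decision Process

We use the model of Zhou, Wang and Du. Context $m\in[M]$ has a weight $w_m$, an initial distribution $\nu_m$, a time-homogeneous kernel $P_m$ and a deterministic reward function $R_m\ge0$. Only the kernels are unknown. Each $P_m(\cdot|s,a)$ has support size at most $\Gamma$, and this bound is known. The total reward $X$ of an episode is at most $1$ almost surely.

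Let $V_m^\pi$ be the mean of $X$ under policy $\pi$ in context $m$, and let $V^\pi=\sum_mw_mV_m^\pi$. We consider two history-independent classes:

- the *stationary* policies $\mathcal S\to\mathcal A$, for which we set $D=S$;
- the *time-dependent* policies $[H]\times\mathcal S\to\mathcal A$, for which we set $D=SH$.

In both cases $\ln|\Pi|=D\ln A$.

### 3.2 Performance measure

If $\pi^k$ is played in episode $k$, then
$$\mathsf{Regret}(K)=\sum_{k=1}^K(V^\star-V^{\pi^k}),\qquad V^\star=\max_{\pi\in\Pi}V^\pi.$$
An algorithm is *proper* if it plays only policies from $\Pi$, possibly chosen at random.

## 4 Variances for LMDPs

Let $\mathsf{Var}_m^\pi$ be the variance of $X$ in context $m$. Let $\mathsf{Var}^\pi$ be its variance when the context is random.

**Definition 1.** The two variances of an LMDP are
$$\mathsf{Var}^\star=\max_{\pi\in\Pi}\mathsf{Var}^\pi,\qquad \mathsf{Var}^\circ=\sum_mw_m\max_{\pi\in\Pi}\mathsf{Var}_m^\pi.$$

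The first is the one in (1). By the law of total variance, $\sum_mw_m\mathsf{Var}_m^\pi\le\mathsf{Var}^\star$ for each $\pi\in\Pi$. The second can be much larger when different policies are noisy in different contexts.

## 5 Main Algorithms and Results

**Theorem 2.** For every finite class $\Pi$, Algorithm 1 is proper and, with probability at least $1-\delta$, satisfies
$$\mathsf{Regret}(K)\le\tilde O\Big(\sqrt{SAK\min\{\mathsf{Var}^\star M\Gamma,\ \mathsf{Var}^\circ\ln|\Pi|\}}+M\Gamma SA\Big).$$

The proof is in Appendix B.1. For stationary policies, the bound never exceeds $\tilde O(S\sqrt{AK}+M\Gamma SA)$.

**Common notations.** Choose sufficiently large absolute constants $C_1,\dots,C_5$, in this order, and set $\gamma=C_4\Gamma\iota$. A count vector $N$ assigns a nonnegative integer to each triple $x=(m,s,a)$. The *load* of a trajectory in context $m$ is
$$\ell=\sum_t\frac{\gamma}{1+N_{m,s_t,a_t}}.$$
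Define
$$c_m^\pi(N)=\mathbb E_m^\pi\min\{1,\ell\},\qquad v_m^\pi=\mathsf{Var}_m^\pi+c_m^\pi,\qquad \rho_m^\pi=\sqrt{v_m^\pi c_m^\pi}.$$
A hat denotes the same quantity in an estimated model $\hat P$, with $X$ truncated at $1$. The pair $(m,\pi)$ is *quiet* for $(\hat P,N)$ if $\hat v_m^\pi<C_1\hat c_m^\pi$, and *noisy* otherwise.

**Algorithm 1 (elimination).** Start with $\Pi'=\Pi$. For $T=1,2,4,\dots$, until $K$ episodes have been played:

1. Call Evaluate$(\Pi',T)$ to get estimates $\tilde V^\pi$ and a width $\varepsilon_T$.
2. Remove from $\Pi'$ every $\pi$ with $\tilde V^\pi<\max_{\pi'\in\Pi'}\tilde V^{\pi'}-2\varepsilon_T$.

### 5.1 Weighted exploration

**Algorithm 2 (Explore$(\Pi',\omega,T)$).** Start with no data. In each of $T$ episodes, form the current counts and empirical kernels, using an arbitrary distribution at unvisited triples. Play a policy in $\Pi'$ that maximizes $\sum_m\omega_mw_m\hat c_m^\pi$. Return the final pair $(\hat P,N)$ and the observed transitions.

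### 5.2 Evaluation by clipped replay

The empirical model locates $V_m^\pi$ to within $O(\rho_m^\pi)$. Replay reduces the random error by a factor $\sqrt\gamma$, and the empirical model limits the damage when replay fails.

**Algorithm 3 (Replay$(m,\pi)$).** The input is a pair $(\hat P,N)$ and a list of observed next states for each triple.

1. Simulate $n=\lfloor\gamma/(C_2\hat c_m^\pi)\rfloor$ episodes of $\pi$ in context $m$. Draw initial states from $\nu_m$. Take each transition from the first entry of the relevant list that this call has not yet read.
2. If a step would raise the load of its episode above $1$, end that episode before the step and record total reward $0$.
3. If a step would raise the combined load of all the episodes above $\gamma/2$, stop and return $\hat V_m^\pi$.
4. Let $\bar X$ be the average recorded reward. Return $\bar X$ if $|\bar X-\hat V_m^\pi|\le C_3\hat\rho_m^\pi$, and return $\hat V_m^\pi$ otherwise.

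By step 3, at most $\lfloor(1+N_x)/2\rfloor\le N_x$ entries of list $x$ are read. If a list is too short, the output is arbitrary.

**Algorithm 4 (Evaluate$(\Pi',T)$).**

1. *Pilot.* Run Explore with $\omega_m=1/M$ to get $(\hat P^0,N^0)$. Using this pair, set
$$b_m=w_m\max\{\hat v_m^\pi:\ \pi\in\Pi',\ (m,\pi)\text{ noisy}\},\qquad \omega_m=\frac1M+\frac{b_m}{\|b\|_1},$$
with the conventions $\max\emptyset=0$ and $0/0=0$.
2. *Main runs.* Run Explore$(\Pi',\omega,T)$ independently $2\iota$ times. Let $\hat P$ be the model from the first run. Let $N$ be the coordinatewise minimum of the counts of the first $\iota$ runs. Form the lists from the last $\iota$ runs, in order of observation.
3. *Estimates.* If $(m,\pi)$ is quiet for $(\hat P^0,N^0)$ or for $(\hat P,N)$, let $\tilde V_m^\pi$ be its value in such a model. Otherwise put $m$ in a set $\mathcal N(\pi)$ and let $\tilde V_m^\pi=\text{Replay}(m,\pi)$.
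4. *Output.* With $d=\ln|\Pi|+\iota$, return $\tilde V^\pi=\sum_mw_m\tilde V_m^\pi$ and
$$\varepsilon_T=C_5\Bigg(\frac{\gamma\iota^2MSA}{T}+\max_{\pi\in\Pi'}\min\Bigg\{\sum_{m\in\mathcal N(\pi)}w_m\hat\rho_m^\pi,\ \sqrt{\frac d\gamma\sum_{m\in\mathcal N(\pi)}(w_m\hat\rho_m^\pi)^2}\Bigg\}\Bigg).$$

## 6 Regret Lower Bound

In this section $\Pi$ is either history-independent class. We assume $M,A\ge2$ and $S,H\ge C\lambda^2$ for a sufficiently large absolute constant $C$.

**Theorem 3.** Let $2\le\Gamma\le S$, $0<\mathcal V\le\mathcal U\le1$ and $K\ge1$. For every algorithm, proper or not, there is an LMDP with transition degree at most $\Gamma$, $\mathsf{Var}^\star\le\mathcal V$ and $\mathsf{Var}^\circ\le\mathcal U$, on which
$$\mathbb E\,\mathsf{Regret}(K)\ge\tilde\Omega\Big(\min\Big\{\mathcal VK,\ \sqrt{SAK\min\{\mathcal VM\Gamma,\ \mathcal UD\}}\Big\}\Big).$$

**Theorem 4.** Let $M\ge32S\ln A$ and $K\ge1$. For every proper algorithm, there is an LMDP made of deterministic MDPs, so that $\mathsf{Var}^\circ=0$, on which
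$$\mathbb E\,\mathsf{Regret}(K)\gtrsim\min\{K,\ MSA/\lambda\}.$$

The proofs are in Appendices B.2 and B.3. These theorems have four consequences.

① *The minimax rate.* Put $F=\min\{\mathcal VM\Gamma,\mathcal UD\}$. For $K\ge(M\Gamma)^2SA/F$, Theorems 2 and 3 show that the minimax regret is $\tilde\Theta(\sqrt{FSAK})$. Up to logarithms, the leading term of (1) is therefore optimal exactly when $\mathcal VM\Gamma\le\mathcal UD$.

② *Dependence on $\mathsf{Var}^\star$ forces dependence on $M$.* Take $\mathcal U=1$ and $\mathcal V=1/M$. For $K\ge M^2SA$, the regret is still $\tilde\Omega(\sqrt{SAK})$, and $M$ may be any fixed power of $SAH$. So a leading term $\tilde O\big(\sqrt{(\mathsf{Var}^\star)^\alpha M^\beta\,\mathrm{poly}(S,A,H)K}\big)$, with a polynomial additive term, requires $\beta\ge\alpha$.

③ *Horizon-freeness forces dependence on $M$.* For time-dependent policies and $\mathcal U=\mathcal V=1$, the rate is $\sqrt{SAK\min\{M\Gamma,SH\}}$. Either $M$ or $H$ can be removed from the leading term, but not both.

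④ *All values of $K$.* Let $\mathcal U=\mathcal V=1$, and let $\Gamma\ge2$ be constant. For every $K$, the minimax regret of proper algorithms is
$$\tilde\Theta\Big(\min\Big\{K,\ \sqrt{SAK\min\{M,D\}}+MSA\Big\}\Big).$$
When $M<32S\ln A$, Theorem 3 alone gives the lower bound, because $\min\{K,MSA\}\le\sqrt{MSAK}$.

### 6.1 Hard instance construction

Choose the parameters in the following order.

- $B=2^q$ is the largest power of two at most $S/(16\lambda)$.
- $G$ is the largest power of two at most $\min\{\mathcal U/\mathcal V,M/2\}$, and $r=\sqrt{\mathcal VG}$.
- $J=\lfloor\min\{\Gamma/2,B/(2\lambda)\}\rfloor$ if this number is at least $1024\lambda^5$. Otherwise $J=1$.
- $I=\lfloor\min\{B/(2\lambda J),M/(2G)\}\rfloor$.
- $W=1$ for stationary policies. For time-dependent policies, $W$ is the largest power of two at most $\min\{H/(2\lambda),M/(2GI)\}$.

Put $Z=WI$. Each rounding loses at most a factor of two, so
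$$2ZG\le M,\qquad J=\tilde\Omega(\Gamma),\qquad ZJ=\tilde\Omega(\min\{M\Gamma/G,\ D\}).$$
If $\mathcal U/\mathcal V\le M/2$, then $r^2\ge\mathcal U/2$. Otherwise $r^2\ge\mathcal VM/4$. In both cases,
$$r^2ZJ=\tilde\Omega(\min\{\mathcal VM\Gamma,\ \mathcal UD\}).\tag{2}$$

#### 6.1.1 The LMDP layout

A *task* is a pair $z=(u,i)$ of a window $0\le u<W$ and a lane $0\le i<I$. A context is a triple $(z,g,b)$ of a task, a key $0\le g<G$ and a sign $b\in\{\pm1\}$. These $2ZG$ contexts are equally likely. To have exactly $M$ contexts, split one of them into identical copies. The labels of the copies carry no further information.

An *arm* of task $z$ is a tuple $e=(z,g,v,a)$ with $0\le v<B$ and $a\in\mathcal A$. Each task thus has $GBA$ arms. Each arm has an unknown vector $\theta_e\in[-\frac12,\frac12]^J$.

#### 6.1.2 The detailed model

Number the actions from $0$ to $A-1$, and call the parity of an action its *bit*. Time is divided into windows of length $\tau=\log_2W+\log_2G+q+3\le2\lambda$, so $W\tau\le H$.

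**Transitions.** Context $((u,i),g,b)$ passes through five stages, which use disjoint sets of states. Stages of length zero are skipped.

1. *Call.* On $\log_2W$ states shared by all contexts, the action bits are compared with the bits of $u$. At the first mismatch, a chain of waiting states returns the agent to the first call state at the start of the next window.
2. *Key.* On $\log_2G$ states private to lane $i$, the action bits are compared with the bits of $g$. A mismatch leads to an absorbing terminal state.
3. *Route.* The states $(t,v)$, with $0\le t\le q$ and $0\le v<B$, are shared by all contexts. Lane $i$ enters at $(0,i)$. For $t<q$, bit $\beta$ leads from $(t,v)$ to $(t+1,(2v+\beta)\bmod B)$.
4. *Pull.* Action $a$ at $(q,v)$ pulls the arm $e=(z,g,v,a)$. For $j\in[J]$ and $y\in\{\pm1\}$, the next state is the signal state $(i,j,y)$ with probability $(1+by\theta_{e,j})/(2J)$.
5. *Guess.* At a signal state, the action bit is read as a guess of $b$. A correct guess leads to the goal state and then to the terminal state. A wrong guess leads directly to the terminal state.

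All unspecified transitions lead to the terminal state. The transition degree is at most $2J\le\Gamma$.

**States.** The number of states used is at most $3\lambda+I\lambda+(q+1)B+2IJ+2\le S$.

**The rewards.** The goal state pays $r$, and all other rewards are zero. Hence $\mathsf{Var}^\circ\le r^2\le\mathcal U$. Given the task, any policy passes the key stage with probability at most $1/G$, because each key bit is uniform and there is only one attempt. Hence $\mathsf{Var}^\star\le r^2/G=\mathcal V$.

## 7 Conclusion

For history-independent policies, the leading term of (1) can be replaced by $\sqrt{SAK\min\{\mathsf{Var}^\star M\Gamma,\mathsf{Var}^\circ D\}}$, and this is minimax optimal up to logarithms. Two statistical gaps remain. The additive terms of Theorems 2 and 4 differ by a factor $\Gamma$, and Theorem 4 covers only proper algorithms. We have not optimized the logarithms, and our algorithm enumerates $\Pi$.

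## A Technical lemmas

**Lemma 5.** Let $Y_1,\dots,Y_n\in[0,1]$ be adapted, with conditional means $\mu_1,\dots,\mu_n$. Each of the inequalities
$$\sum_k\mu_k\le2\sum_kY_k+2t,\qquad \sum_kY_k\le2\sum_k\mu_k+t$$
holds with probability at least $1-e^{-t}$.

*Proof.* By convexity, the conditional means of $e^{-Y_k}$ and $e^{Y_k}$ are at most $e^{-\mu_k/2}$ and $e^{2\mu_k}$. Apply Markov's inequality to the resulting supermartingales. ∎

**Lemma 6** (Vershynin, 2018, Sections 2.5–2.6). Let the $Y_m$ be independent. Suppose there are constants $y_m,s_m$ with $\mathbb P(|Y_m-y_m|>a)\le5e^{-a^2/s_m^2}$ for all $a>0$. Then, with probability at least $1-2e^{-t}$,
$$\Big|\sum_mw_m(Y_m-\mathbb EY_m)\Big|\lesssim\sqrt{t\sum_mw_m^2s_m^2}.$$

**Lemma 7.** For distributions $Q,Q'$ on a finite set, with $h^2=h^2(Q,Q')$, and any function $Y$,
$$|\mathbb E_{Q'}Y-\mathbb E_QY|\le\sqrt{8h^2\,\mathbb E_QY^2}+2\|Y\|_\infty h^2.$$
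In particular, $\mathbb E_{Q'}Y\le2\mathbb E_QY+4h^2$ when $0\le Y\le1$.

*Proof.* Write $Q'-Q=2\sqrt Q(\sqrt{Q'}-\sqrt Q)+(\sqrt{Q'}-\sqrt Q)^2$ and apply Cauchy–Schwarz to the first term. For the last claim, use $Y^2\le Y$ and the AM–GM inequality. ∎

## B Skipped proofs

### B.1 Proof of the regret upper bound

**Good events.** Call $(\hat P,N)$ *accurate* if $h^2(\hat P_x,P_x)\le\gamma/(1+N_x)$ for all $x$. This condition is automatic where $N_x=0$.

Let $\hat p$ be the empirical frequency, after $n\ge1$ samples, of a next state with probability $p$. Bernstein's inequality gives $|\hat p-p|\le\sqrt{2p\iota/n}+\iota/n$ with probability at least $1-2e^{-\iota}$. This implies $(\sqrt{\hat p}-\sqrt p)^2\le6\iota/n$. Indeed, bound the left side by $|\hat p-p|$ if $p\le\iota/n$, and by $(\hat p-p)^2/p$ otherwise.

Sum over the at most $\Gamma$ possible next states, and take a union bound over triples, sample sizes and runs. With probability at least $1-\delta/4$, every pair formed in every run of Explore is accurate. The pair in step 2 of Evaluate is then accurate too, since lowering $N$ preserves accuracy.

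**Lemma 8.** If $(\hat P,N)$ is accurate, then for every $(m,\pi)$, with these indices omitted,
$$\hat c\asymp c,\qquad \hat v\asymp v,\qquad |\hat V-V|\lesssim\rho.$$
A quiet pair satisfies $|\hat V-V|\lesssim c$. A noisy pair satisfies $\hat v\asymp\mathsf{Var}_m^\pi$.

*Proof.* Let $Q,\hat Q$ be the two laws of the trajectory, and let $h^2=h^2(Q,\hat Q)$. For a prefix $f$ that ends with the state and action of triple $x$, put
$$\beta(f)=\sqrt{Q(f)\hat Q(f)},\qquad \eta(f)=h^2(P_x,\hat P_x).$$
The values of $\beta$ on the one-step extensions of $f$ sum to $\beta(f)(1-\eta(f))$. Telescoping gives $h^2=\sum_f\beta(f)\eta(f)$. It also shows that $f$ and all its extensions contribute at most $\beta(f)$ to this sum.

Set $y(f)=\eta(f)$ if the sum of $\eta$ along $f$ is at most $1$. Set $y(f)=1$ where this sum first exceeds $1$, and $y(f)=0$ afterwards. Let $Y$ be the sum of $y$ along a trajectory. Accuracy gives $Y\le2\min\{1,\ell\}$. By Cauchy–Schwarz and Lemma 7,
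$$h^2\le\sum_f\beta(f)y(f)\le\sqrt{\mathbb E_QY\cdot\mathbb E_{\hat Q}Y}\le\sqrt{\mathbb E_QY\,(2\mathbb E_QY+8h^2)}.$$
Hence $h^2\le9\mathbb E_QY\le18c$. By symmetry, $h^2\le18\hat c$.

Applying Lemma 7 to $\min\{1,\ell\}$ in both directions gives $\hat c\asymp c$. Applying it to $(X-V)^2$ and $(X-\hat V)^2$ gives $\hat v\asymp v$. Applying it to $X-V$ gives $|\hat V-V|\lesssim\rho$.

A quiet pair has $v\lesssim c$, so $\rho\lesssim c$. For large $C_1$, a noisy pair has $v\ge2c$, so $v\asymp\mathsf{Var}_m^\pi$. ∎

**Lemma 9.** Let $\|\omega\|_1\le2$. On the good event, except with probability $e^{-\iota}$, the final counts $N$ of Explore satisfy
$$\max_{\pi\in\Pi'}\sum_m\omega_mw_mc_m^\pi(N)\lesssim\frac{\gamma\iota SA}{T}.$$

*Proof.* Denote the sum by $\Phi(\pi,N)$, and let $N^{(k)}$ be the counts before episode $k$. Since $\Phi$ is nonincreasing in $N$, Lemma 8 and the greedy rule give
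$$T\max_{\pi\in\Pi'}\Phi(\pi,N)\lesssim\sum_k\Phi(\pi^k,N^{(k)}).$$
The $k$-th term is the conditional mean of $\omega_{m^k}\min\{1,\ell_k\}\in[0,2]$, where $\ell_k$ is the load of episode $k$ under $N^{(k)}$. Since $\min\{1,a\}\le\log_2(1+a)$ for $a\ge0$,
$$\min\{1,\ell_k\}\le\gamma\sum_x\min\Big\{1,\frac{N_x^{(k+1)}-N_x^{(k)}}{1+N_x^{(k)}}\Big\}\le\gamma\sum_x\log_2\frac{1+N_x^{(k+1)}}{1+N_x^{(k)}}.$$
Telescoping within each context gives $\sum_k\omega_{m^k}\min\{1,\ell_k\}\le2\gamma SA\log_2(1+HT)$. Lemma 5 finishes the proof. ∎

**Lemma 10.** Fix an accurate pair $(\hat P,N)$. Suppose the lists are independent infinite i.i.d. sequences from the true kernels. Then the output $\tilde V$ of Replay$(m,\pi)$ satisfies
$$|\tilde V-V|\lesssim\rho\ \text{ always},\qquad |\mathbb E\tilde V-V|\le c+e^{-\iota}.$$
It also satisfies the tail condition of Lemma 6 with $s\lesssim\rho/\sqrt\gamma$.

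*Proof.* The first claim follows from step 4 and Lemma 8. For large $C_2$ and $C_4$, we have $nc\le\gamma/8$ and $n\asymp\gamma/c$.

Define $\bar X$ by running all $n$ episodes, ignoring step 3. These episodes are i.i.d., since each transition reads a fresh entry. Each is cut short with probability at most $c$. So its recorded reward has a mean $\mu$ with $|\mu-V|\le c\le\rho$, and has variance at most $\mathsf{Var}_m^\pi+c=v$. Since $\rho\le v$, Bernstein's inequality gives
$$\mathbb P(|\bar X-\mu|>a)\le2e^{-na^2/(2v+a)}\le2e^{-\Omega(\gamma a^2/\rho^2)}\qquad\text{for }a\lesssim\rho.\tag{3}$$

The load of each episode lies in $[0,1]$ and has mean at most $c$. By Lemma 5, step 3 is triggered with probability at most $e^{-\gamma/4}$. For large $C_3$, step 4 accepts whenever $|\bar X-\mu|\le\rho$. Therefore
$$\mathbb P(\tilde V\ne\bar X)\le3e^{-\Omega(\gamma)}\le e^{-\iota}.\tag{4}$$
This proves the bound on the bias. For $a\lesssim\rho$, the tail condition follows by adding (3) and the first bound in (4). For larger $a$, the tail is zero by the first claim. ∎

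**Proof of Theorem 2.** Consider one call of Evaluate.

*Coverage.* Let $N^1,\dots,N^\iota$ be the counts of the first $\iota$ main runs. The load under their minimum $N$ is at most the sum of their loads, so $c_m^\pi(N)\le\sum_jc_m^\pi(N^j)$. Lemma 9 then gives, for all $\pi\in\Pi'$,
$$\sum_mw_m\big(c_m^\pi(N^0)+c_m^\pi(N)\big)\lesssim\frac{\gamma\iota^2MSA}{T},\qquad \sum_mb_mw_mc_m^\pi(N)\lesssim\frac{\gamma\iota^2SA\|b\|_1}{T}.\tag{5}$$

*The lists.* Given the pilot, the $2\iota$ main runs are i.i.d. If list $x$ has fewer than $N_x$ entries, then each of the last $\iota$ runs visited $x$ strictly less often than each of the first $\iota$. By exchangeability, this has probability at most $\binom{2\iota}{\iota}^{-1}\le2^{-\iota}$.

Generate the transitions of the last $\iota$ runs by reading from independent infinite i.i.d. sequences, one for each triple. Unless some list is too short, Replay gives the same outputs on the observed lists as on these sequences. We analyze the outputs on the infinite sequences. Given the pilot and the first $\iota$ runs, they are independent across contexts for each fixed $\pi$.

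*Validity of the width.* By Lemma 8 and (5), the contexts outside $\mathcal N(\pi)$ contribute error $O(\gamma\iota^2MSA/T)$. By Lemma 10, the same bound holds for the total bias of the contexts in $\mathcal N(\pi)$.

The contribution of $\mathcal N(\pi)$ can be bounded in two ways. It is always $O(\sum_{m\in\mathcal N(\pi)}w_m\rho_m^\pi)$. Also, by Lemmas 6 and 10 and a union bound over $\Pi'$, its deviation from its mean is
$$O\Bigg(\sqrt{\frac d\gamma\sum_{m\in\mathcal N(\pi)}(w_m\rho_m^\pi)^2}\Bigg)$$
for all $\pi\in\Pi'$, except with probability $2e^{-\iota}$. Since $\hat\rho\asymp\rho$, we get $|\tilde V^\pi-V^\pi|\le\varepsilon_T$ for all $\pi\in\Pi'$.

*Size of the width.* Lemma 8 gives $\|b\|_1\lesssim\mathsf{Var}^\circ$. For $m\in\mathcal N(\pi)$, it also gives
$$(\hat\rho_m^\pi)^2\asymp\mathsf{Var}_m^\pi\,c_m^\pi(N),\qquad w_m\mathsf{Var}_m^\pi\lesssim b_m.$$
By Cauchy–Schwarz and (5),
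$$\sum_{m\in\mathcal N(\pi)}w_m\hat\rho_m^\pi\lesssim\sqrt{\frac{\mathsf{Var}^\star\gamma\iota^2MSA}{T}},\qquad \frac d\gamma\sum_{m\in\mathcal N(\pi)}(w_m\hat\rho_m^\pi)^2\lesssim\frac{\mathsf{Var}^\circ d\,\iota^2SA}{T}.$$
We may assume $|\Pi|\ge2$. Then
$$\varepsilon_T=\tilde O\Bigg(\sqrt{\frac{SA\min\{\mathsf{Var}^\star M\Gamma,\ \mathsf{Var}^\circ\ln|\Pi|\}}{T}}+\frac{M\Gamma SA}{T}\Bigg).$$

*Summation.* By the choice of $\iota$, all these events hold in all completed calls with probability at least $1-\delta$. An optimal policy is then never removed. Every policy that survives the call with parameter $T$ is $4\varepsilon_T$-optimal. The first call has $2\iota+1$ episodes, and the call after the one with parameter $T$ has at most $2(2\iota+1)T$. Summing over the powers of two $T\le K$ proves the theorem. ∎

### B.2 Proof of the regret lower bound

Write $|\theta|=\frac1J\sum_j|\theta_j|$. A *sample* of $\theta$ is a pair $(j,y')$, where $j$ is uniform on $[J]$ and $y'\in\{\pm1\}$ has conditional mean $\theta_j$. A pull of arm $e$ can be generated by drawing a sample of $\theta_e$ and setting $y=by'$.

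**Lemma 11.** For $0<\epsilon\le1/2$, there are laws $\mu_0,\mu_1$ on $[-\epsilon,\epsilon]^J$ with the following properties. Write $\beta_i=\mathbb E_{\mu_i}|\theta|$ and $\Delta=\beta_1-\beta_0$.

(a) $\Delta\ge\epsilon/(2\lambda^2)$.

(b) Draw at most $MSA$ vectors, each from a specified one of the two laws. The expected largest deviation of $|\theta|$ from its mean is at most $\Delta/16$.

(c) Draw $\theta$ from $\mu_i$, and then draw $t\le J/(1024\epsilon^2)$ samples of $\theta$. The laws of the samples for $i=0$ and $i=1$ are within $1/32$ in total variation.

*Proof.* By Pinsker's inequality, $t$ independent signs of mean $\epsilon$ are within $\epsilon\sqrt{t/2}$ of $t$ fair signs in total variation. So for $J=1$, the point masses at $0$ and $\epsilon$ suffice.

Now let $J\ge1024\lambda^5$. Choose $L\equiv2\pmod4$ with $\lambda\le L\le\lambda+3$. Independently for each $j$, set $\theta_j=\frac\epsilon L\sum_{l=1}^L\sigma_{j,l}$. The signs $\sigma_{j,l}$ are uniform subject to their product over $l$ being $+1$ under $\mu_1$ and $-1$ under $\mu_0$.

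(a) With unconditioned fair signs,
$$\Delta=\frac{2\epsilon}L\,\mathbb E\Big[\Big|\sum_l\sigma_l\Big|\prod_l\sigma_l\Big].$$
For an even integer $s$,
$$\mathbb E\big[\sigma_1\sigma_2|s+\sigma_1+\sigma_2|\big]=\tfrac14\big(|s+2|+|s-2|-2|s|\big)=\mathbb 1[s=0].$$
The other $L-2$ signs sum to zero with probability at least $1/L$. In that case their product is $+1$, since $(L-2)/2$ is even. Hence $\Delta\ge2\epsilon/L^2\ge\epsilon/(2\lambda^2)$.

(b) Each $|\theta|$ is an average of $J$ independent variables in $[0,\epsilon]$. Hoeffding's lemma and the sub-Gaussian maximal inequality give the bound $\epsilon\sqrt{\lambda/J}\le\Delta/16$.

(c) Generate a sample by choosing $(j,l)$ uniformly and drawing a sign of mean $\epsilon\sigma_{j,l}$. Revealing $l$ can only increase the total variation. Condition on all the indices, and let $t_{j,l}$ count the occurrences of $(j,l)$.

Fix $j$. Let $Q_l^\pm$ be the law of the signs with index $(j,l)$ when $\sigma_{j,l}=\pm1$. The two laws of the data for coordinate $j$ differ by the signed measure
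$$2^{1-L}\bigotimes_{l=1}^L(Q_l^+-Q_l^-).$$
Their total variation distance is therefore $\prod_l\mathsf{TV}(Q_l^+,Q_l^-)\le\prod_l\epsilon\sqrt{2t_{j,l}}$.

The coordinates $j$ are conditionally independent, and the multinomial counts satisfy $\mathbb E\prod_lt_{j,l}\le(t/(JL))^L$. Summing over $j$ and applying Jensen's inequality bounds the total variation by
$$J\Big(\frac{2\epsilon^2t}{JL}\Big)^{L/2}\le2^\lambda\,512^{-\lambda/2}\le\frac1{32}.\qquad∎$$

**Proof of Theorem 3.** Put
$$\kappa=\frac K{ZG},\qquad t=\Big\lfloor\frac{32\kappa}{GBA}\Big\rfloor,\qquad \epsilon=\min\Big\{\frac12,\ \sqrt{\frac{JGBA}{2^{15}\kappa}}\Big\}.$$
Then $t\le J/(1024\epsilon^2)$. In each task, choose one *special* arm uniformly and independently. Draw the vectors independently, from $\mu_1$ for special arms and from $\mu_0$ for the others. Let $\zeta$ be the largest deviation in Lemma 11(b), so $\mathbb E\zeta\le\Delta/16$. We bound the regret averaged over this prior.

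Before a pull, the sign $b$ is uniform and independent of the task, the key and the history. After a pull of $e$, any guess is therefore correct with probability at most $(1+|\theta_e|)/2$. Guessing $y\,\mathrm{sign}(\theta_{e,j})$, with ties broken arbitrarily, attains this value.

*Step 1: a good history-independent policy exists.* Each task has a unique route from its entry $(0,i)$ to the state $(q,v)$ of its special arm. The bits of this route are the bits of $v$, so they are uniform. Call a task *clear* if its route meets the route of no other task in the same window.

The routes of lanes $i\ne i'$ meet in layer $p$ exactly when $i\equiv i'\pmod{2^{q-p}}$ and their first $p$ bits agree. At most $I/2^{q-p}$ other lanes satisfy the congruence, and each agrees with probability $2^{-p}$. So a task fails to be clear with probability at most $qI/B\le1/2$.

Define a policy as follows. In window $u$, it spells $u$ on the call states. On the key states of lane $i$, it spells the key of the special arm of task $(u,i)$. Along the route of each clear task, it follows that route and then plays the special action. On all other routing states, it plays action $0$. These prescriptions do not conflict.

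Each task now pulls one definite arm with probability $1/G$, and this arm is special if the task is clear. On the private signal states of each lane, let the policy make the optimal guess for that arm. The resulting policy depends only on the state and the window, so it belongs to $\Pi$. Hence
$$\mathbb EV^\star\ge\frac r{2G}\Big(1+\beta_0-\mathbb E\zeta+\frac\Delta2\Big).\tag{6}$$

*Step 2: the learner rarely pulls special arms.* Fix a task. Let $n^*$ be the number of pulls of its special arm, and let $\mathcal E=\{n^*>t\}$. Generate the samples of all arms in advance. Then $\mathcal E$ depends on the special arm's vector only through its first $t$ samples.

Suppose that vector is drawn from $\mu_0$ instead. The position of the special arm in this task is then independent of the interaction. The task receives at most $\kappa$ pulls in expectation, spread over $GBA$ arms, so $\mathbb En^*\le\kappa/(GBA)$ in this modified experiment. Markov's inequality and Lemma 11(c) give, under the original prior,
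$$\mathbb P(\mathcal E)\le\frac\kappa{GBA(t+1)}+\frac{\mathbb 1[t\ge1]}{32}\le\frac1{16}.$$
Treating $t=0$ and $t\ge1$ separately, we get
$$\mathbb E\min\{n^*,t+1\}\le2t+\frac\kappa{GBA}\le\frac{65\kappa}{GBA}\le\frac\kappa{16},$$
since $B$ exceeds a large constant.

Any further pull needs two things. The $(t+1)$-st pull must have occurred in an earlier episode, and the fresh context must have the right task and key. This has probability at most $\mathbb P(\mathcal E)/(ZG)$ in each episode. So $\mathbb En^*\le\kappa/8$. Summed over the $Z$ tasks, the expected number of special pulls is at most $K/(8G)$.

*Step 3: the regret.* On every instance, every policy satisfies
$$V^\pi\le\frac r2\Big(\frac{1+\beta_0+\zeta}G+\Delta\,\mathbb P^\pi(\text{a special arm is pulled})\Big).$$
Together with (6) and Step 2, this gives
$$\mathbb E\,\mathsf{Regret}(K)\ge\frac{rK}{2G}\Big(\frac\Delta2-\frac\Delta8-\frac\Delta8\Big)=\frac{rK\Delta}{8G}\gtrsim\frac1{\lambda^2}\min\Big\{\frac{rK}G,\ \sqrt{r^2ZJ\,BAK}\Big\}.$$
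Finally, use $r/G\ge r^2/G=\mathcal V$, the bound $B\ge S/(32\lambda)$, and (2). Some instance in the support of the prior has at least the average regret. ∎

### B.3 Proof of the lower bound on the additive term

**Proof of Theorem 4.** Keep $B=2^q$, and let $p=\lambda+3$. Each MDP is a sequence of $p$ blocks. The state carries a bit, initially $0$. In each block, the agent descends a binary tree with $B$ leaves and then takes an action. This selects one of $BA$ *choices*.

In context $m$, choice $a$ in block $j$ adds $\xi_{m,j,a}\in\{0,1\}$ to the bit, modulo $2$. After the last block, the agent reaches a goal with reward $1$ if the bit is $1$, and receives nothing otherwise. Contexts are equally likely. The construction uses at most $4Bp+2\le S$ states and $p(q+1)+1\le H$ steps.

Choose a sequence of choices $a_1^*,\dots,a_p^*$ uniformly. Under the *null* law, all the $\xi$ are independent fair bits. Under the *planted* law, they are conditioned on
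$$\bigoplus_{j=1}^p\xi_{m,j,a_j^*}=1\qquad\text{for every }m.$$
Under the planted law, a stationary policy has value $1$.

First let $K\le MBA/4$. Let $\mathcal E$ be the event that, in some context, all $p$ pairs $(j,a_j^*)$ have been tried. Any set of the bits $\xi$ that omits a planted bit in each context is uniform under both laws. So the two laws of $a^*$ and the transcript agree outside $\mathcal E$, and they give $\mathcal E$ the same probability.

Under the null law, $a^*$ is independent of the transcript. If context $m$ occurs $K_m$ times, then at most $K_m$ choices are tried in each of its blocks. Expanding the binomial variable $K_m$ as a sum of indicators gives $\mathbb EK_m^p\le(K/M+p)^p$. Since $p\le BA/4$,
$$\mathbb P(\mathcal E)\le\sum_m\mathbb E\Big(\frac{K_m}{BA}\Big)^p\le M2^{-p}\le\frac18.$$

Each nonterminal state is reachable at only one time, so either class $\Pi$ induces at most $A^S$ distinct behaviors. Under the null law, the value of each is an average of $M$ independent fair bits. The maximal inequality gives
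$$\mathbb E_{\rm null}\max_{\pi\in\Pi}V^\pi\le\frac12+\sqrt{\frac{S\ln A}{2M}}\le\frac58.$$
A proper algorithm therefore collects expected reward at most $5K/8+K/8$ under the planted law. Its expected regret is at least $K/4$.

For larger $K$, apply this to the first $MBA/4$ episodes. The regret of each later episode is nonnegative, and $B\ge S/(32\lambda)$. ∎
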